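# RIGIDITY OF HESSIAN-DRIVEN DAMPING FOR LINEARLY CONSTRAINED MINIMIZATION IN FINITE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Euclidean space of dimension at least three, we study the motion $\ddot x+\Gamma(x)\dot x+A^*(Ax-b)=0$, where $\Gamma$ is a bounded and uniformly elliptic field of symmetric operators. Niederländer showed that, if $\Gamma=\nabla^2f$ and the initial velocity is $-\nabla f(x_0)$, the limit minimizes $f$ subject to $Ax=b$, whatever the constraints. We prove a converse for analytic $\Gamma$. Suppose that, from a single initial state, the limit minimizes a fixed non-constant continuous function under every system of one or two constraints. Then either the damping and the initial velocity have the above form, or the function depends only on the Euclidean distance to a point. For the first-order counterpart with smooth $\Gamma$, we characterize when the limit is the unique constrained minimizer of a fixed function. This holds from every initial point exactly when $\Gamma$ is a Hessian times a positive function. Finally, we consider gradient flow for the matrix factorization $UU^\top$ from any full-rank initialization, and for deep factorizations from a multiple of the identity. Every function that is exactly minimized under all systems of one or two symmetric measurements is constant on the positive definite matrices other than the initial one. No regularity is assumed in this last result.

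**Key words.** dissipative inertial dynamics, Hessian-driven damping, selection of equilibria, implicit regularization, singular perturbation, matrix factorization

**AMS subject classifications.** 37N40, 34E15, 49N45, 90C25

## 1. Introduction

Let $X$ be a Euclidean space of dimension $n\ge3$, and let $\Gamma$ be a smooth, bounded and uniformly elliptic field of symmetric operators on $X$. For an affine map $h(x)=Ax-b$, we consider the inertial system

$$\ddot x+\Gamma(x)\dot x+\nabla\|h(x)\|^2/2=0 \tag{ID}$$

and the variable metric steepest descent

$$\Gamma(x)\dot x+\nabla\|h(x)\|^2/2=0. \tag{SD}$$

Their solutions converge to points of the feasible set $S=\{x\mid h(x)=0\}$. We fix the initial data, let $h$ vary, and ask for which $\Gamma$ there is a non-trivial function $R$, independent of $h$, such that the limit always solves

$$\inf\{R(x)\mid h(x)=0\}. \tag{P}$$

**Motivation and perspectives.** The question arises in several contexts.

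*Selection by damping.* Niederländer [14, Theorem 4.4 and Corollary 4.7] proved that the objective of (P) can be placed entirely in the damping. If $\Gamma=\nabla^2f$ and $\dot x(0)=-\nabla f(x(0))$, then (ID) solves (P) with $R=f$, even in Hilbert space. This extends results of Lemaire [11] and Alvarez [1] for constant isotropic damping, where the limit is a Euclidean projection. Recent results of the latter type can be found in [10, 19]. These works give sufficient conditions, and they leave open whether other dampings solve (P) as well.

*Implicit regularization.* In learning theory, $R$ is called an implicit regularizer. For (SD) with a Hessian metric it is a Bregman distance [7]. Azulay et al. [5] observed that, after a change of time, the same holds for a Hessian multiplied by a positive function. Hessian metrics have been characterized through the integrability of certain vector fields by Alvarez, Bolte, and Brahic [2]. Li, Wang, Lee, and Arora [13] determined, in terms of Lie brackets, conditions under which a reparametrized gradient flow has the trajectories of a mirror flow. Our hypothesis concerns only the end points of the trajectories.

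The best known test case is matrix factorization. Gunasekar et al. [8] conjectured that the nuclear norm is minimized for vanishing initialization, and they identified non-commuting measurements as the obstacle to a proof. Arora et al. [4] questioned explanations by norms. Razin and Cohen [15] gave examples that exclude all norms and quasi-norms, and Li, Luo, and Lyu [12] refuted the conjecture. For a different model, a single ReLU neuron, Vardi and Shamir [18] excluded every non-trivial function. We know of no earlier result of that strength for matrix factorization.

*Integrability of demand.* With a single constraint, the dynamics choose a point in each hyperplane. Whether such a choice comes from optimizing a function is the integrability problem of consumer theory; see Samuelson [17] and Hurwicz and Uzawa [9]. We borrow from that theory the use of chains of revealed inequalities and of the Frobenius theorem. The rigidity proved here comes from adding a second, much weaker constraint.

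**Presentation of the results.** We first treat (SD) from one initial point $o$ (Theorem 3.3). The limit is always the unique solution of (P), for some fixed continuous objective, if and only if

$$\Gamma=DN+N\otimes\vartheta,\qquad N(o)=0,$$

for smooth vector fields $N$ and $\vartheta$. Equivalently, the limit depends on $S$ but not on the equations that describe $S$, and it suffices to check this for at most two equations. If $\Gamma$ is analytic and the condition fails, the only continuous objectives are the constants. The condition holds at every $o$ exactly when $\Gamma=c\,\nabla^2f$ with a positive function $c$ (Corollary 3.4).

Inertia is more restrictive (Theorem 4.1). Let $\Gamma$ be analytic, and let $R$ be continuous and not a function of the Euclidean distance to a point. Then (ID), started from a given state $(x_0,v_0)$, solves (P) for all constraints if and only if

$$\Gamma=\nabla^2f,\qquad v_0=-\nabla f(x_0),\qquad R=\phi\circ f$$

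with $\phi$ non-decreasing. Within this class, the construction of [14] is therefore the only one. Distance functions are a true exception, and we determine the corresponding dampings completely when $v_0=0$.

Finally, we apply the method to gradient flow for $UU^\top$ from any full-rank initialization, and for products of any depth from a multiple of the identity (Theorem 5.1). Any exact implicit regularizer is constant on the positive definite matrices other than the initial one. It may be discontinuous and may depend on the initialization, and problems with at most two measurements already force the conclusion.

**Organization of the paper.** Section 2 contains the convergence of the dynamics and their behavior under constraints of very different strengths. Sections 3 and 4 deal with (SD) and (ID), respectively. Matrix factorization is the subject of section 5.

## 2. General properties

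In sections 2–4 we assume that

- (A1) $X$ is a Euclidean space of dimension $n\ge3$;
- (A2) $\Gamma$ is a $\mathcal C^\infty$ field of symmetric operators on $X$ with $\alpha\,\mathrm{Id}\le\Gamma(x)\le\gamma\,\mathrm{Id}$ for some $0<\alpha\le\gamma$;
- (A3) $h(x)=Ax-b$ with $A:X\to\mathbb R^k$ surjective.

We call $k$ the number of equations; $k=0$ means that there is no potential. We put $K=\Gamma^{-1}$ and write $a\otimes\ell$ for the operator $\xi\mapsto\langle\ell,\xi\rangle a$. To treat both systems together, let $m=1$ for (ID) and $m=0$ for (SD).

**Lemma 2.1.** *Let $\|A\|\le\nu$ and $AA^*\ge\sigma\,\mathrm{Id}$, where $0<\sigma\le1\le\nu$. There is $\kappa>0$, depending only on $\alpha,\gamma,\nu$, such that $\mathcal E=m\|\dot x\|^2+\|h(x)\|^2$ satisfies*

$$\mathcal E(t)\le3\,\mathrm e^{-\kappa\sigma(t-s)}\mathcal E(s),\qquad t\ge s\ge0.$$

*Every solution is global and converges to a point of $S$.*

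*Proof.* Put $v=\dot x$ and $r=h(x)$. If $m=0$, then $\dot{\mathcal E}=-2\langle KA^*r,A^*r\rangle\le-2\sigma\mathcal E/\gamma$.

If $m=1$, then $\dot r=Av$ and $\dot v=-\Gamma v-A^*r$. Hence $\dot{\mathcal E}\le-2\alpha\|v\|^2$ and

$$\frac{\mathrm d}{\mathrm dt}\langle A^*r,v\rangle\le(\nu^2+\gamma^2/2)\|v\|^2-\|A^*r\|^2/2.$$

Let $\delta=\min\{1/\nu,\ \alpha/(\nu^2+\gamma^2/2)\}$. The function $\mathcal E+\delta\langle A^*r,v\rangle$ lies between $\mathcal E/2$ and $3\mathcal E/2$, and its derivative is at most $-\alpha\|v\|^2-\delta\sigma\|r\|^2/2$. This gives the estimate. In both cases $\dot x$ decays exponentially, and the remaining assertions follow. ∎

For fixed initial data, denote the limit by $\bar x(h)$. We call $R:X\to\mathbb R$ a *selection function* if $\bar x(h)$ solves (P) for every $h$ with one or two equations. We call the dynamics *consistent* if, for such $h$, the point $\bar x(h)$ depends only on $S$. Both notions refer to the given initial data.

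Let us now split the equations into a strong group and a weak group. Let $h_i(x)=A_ix-b_i$, where $(h_1,h_2)$ satisfies (A3) and $h_1$ may be empty. Let $x_\varepsilon$ be the solution associated with $h_\varepsilon=(h_1,\sqrt\varepsilon\,h_2)$, and $x_*$ the one associated with $h_1$ alone. Define the slow motion $y$ by

$$\dot y=-K_1(y)A_2^*h_2(y),\qquad y(0)=\bar x(h_1), \tag{2.1}$$

where $K_1=K-KA_1^*(A_1KA_1^*)^{-1}A_1K$. Given a smooth vector field $\vartheta$ and a curve $x$, put

$$\rho_x(t)=\exp\int_0^t\langle\vartheta(x),\dot x\rangle\,\mathrm ds,\qquad J[x]=\int_0^\infty\rho_x\,\langle\vartheta(x),\dot x\rangle\,\dot x\,\mathrm dt.$$

The first assertion below is of a classical type; cf. Fenichel [6]. The second will detect the inertia.

**Lemma 2.2.** *As $\varepsilon\downarrow0$, the following assertions hold:*

*(i) $\bar x(h_\varepsilon)\to y(\infty)$, and the orbit of $x_\varepsilon$ lies within distance $o(1)$ of the union of the orbits of $x_*$ and $y$;*

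*(ii) if $m=1$, there are affine maps $\Lambda_\varepsilon$ such that, for every $b_2$,*

$$J[x_\varepsilon]=\Lambda_\varepsilon(b_2)+\varepsilon\,\rho_{x_*}(\infty)\,J[y]+o(\varepsilon).$$

*Proof.* The constants $C,\kappa>0$ below are uniform for small $\varepsilon$ and bounded $b_2$. Put $g=h_2(x)$. Let $z=(\dot x,h_1(x))$ if $m=1$, and $z=h_1(x)$ if $m=0$. The dynamics read

$$\dot z=F_1(x)z+\varepsilon F_2(x)g,\qquad \dot x=G_1(x)z+\varepsilon G_2(x)g \tag{2.2}$$

with smooth bounded coefficients. For $m=1$, they are

$$F_1(v,r)=(-\Gamma v-A_1^*r,\,A_1v),\quad F_2g=(-A_2^*g,0),\quad G_1(v,r)=v,\quad G_2=0.$$

For $m=0$, they are $G_i=-KA_i^*$ and $F_i=A_1G_i$.

The computation in Lemma 2.1 shows that, along any continuous curve $x(t)$, the propagator of $\dot z=F_1(x(t))z$ has norm at most $C\mathrm e^{-\kappa(t-s)}$. In particular, $F_1$ is invertible, and

$$\|z(t)\|\le C\mathrm e^{-\kappa t}+C\varepsilon\int_0^t\mathrm e^{-\kappa(t-s)}\|g(s)\|\,\mathrm ds. \tag{2.3}$$

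*Uniform bounds.* Let $T=(\log\varepsilon)^2$. By (2.2) and (2.3),

$$\sup_{[0,T]}\|g\|\le C+C\varepsilon T\sup_{[0,T]}\|g\|.$$

Thus $\|g\|\le C$ on $[0,T]$ and $\|z(T)\|\le C\varepsilon$. The energy $\|z\|^2+\varepsilon\|g\|^2$ is therefore $\mathcal O(\varepsilon)$ at time $T$. Lemma 2.1 applies to $h_\varepsilon$ with $\sigma$ proportional to $\varepsilon$, and gives $\|g(t)\|\le C\mathrm e^{-\kappa\varepsilon t}$ for all $t\ge0$. Returning to (2.3), we obtain

$$\|z(t)\|+\|\dot x(t)\|\le C\big(\mathrm e^{-\kappa t}+\varepsilon\,\mathrm e^{-\kappa\varepsilon t}\big). \tag{2.4}$$

So the orbits have uniformly bounded length and stay in a fixed compact set.

*The interval $[0,T]$.* Linearize (2.2) in $(x,z)$ along the solution with any parameter $\varepsilon'\in[0,\varepsilon]$. The resulting matrix is

$$\begin{pmatrix}0&G_1\\0&F_1\end{pmatrix}+\mathcal O(\|z\|+\varepsilon).$$

The first term has a bounded propagator. The second has a bounded integral over $[0,T]$ by (2.4). By Gronwall's inequality, the linearized system has a uniformly bounded propagator on $[0,T]$. Differentiating with respect to $\varepsilon'$ and $b_2$ then gives, on $[0,T]$,

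$$\|(x_\varepsilon,z_\varepsilon)-(x_*,z_*)\|+\|\partial_{b_2}(x_\varepsilon,z_\varepsilon)\|\le C\varepsilon T,\qquad\|\partial^2_{b_2}(x_\varepsilon,z_\varepsilon)\|\le C\varepsilon^2T^3. \tag{2.5}$$

In particular, $x_\varepsilon(T)\to\bar x(h_1)$.

*The interval $[T,\infty)$.* The function $\tilde z=z+\varepsilon F_1^{-1}F_2g$ satisfies $\dot{\tilde z}=F_1\tilde z+\mathcal O(\varepsilon\|\dot x\|)$. Hence $\|\tilde z\|\le C\varepsilon^2$ for $t\ge T$. The vector $\xi=(G_2-G_1F_1^{-1}F_2)g$ satisfies $A_1\xi=0$ and $\Gamma\xi+A_2^*g\in\operatorname{ran}A_1^*$, so that $\xi=-K_1A_2^*g$.

Consequently, $y_\varepsilon(\tau)=x_\varepsilon(T+\tau/\varepsilon)$ solves the equation in (2.1) up to an error $\mathcal O(\varepsilon)$. It follows that $y_\varepsilon\to y$ in $\mathcal C^1$ on compact intervals. Moreover, $\|\dot y_\varepsilon(\tau)\|\le C\mathrm e^{-\kappa\tau}$ by (2.4). Thus $y_\varepsilon\to y$ uniformly on $[0,\infty)$ and $J[y_\varepsilon]\to J[y]$. This proves (i).

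For (ii), the contribution of $[T,\infty)$ to $J[x_\varepsilon]$ is $\varepsilon\rho_{x_\varepsilon}(T)J[y_\varepsilon]$, and $\rho_{x_\varepsilon}(T)\to\rho_{x_*}(\infty)$ by (2.5). Again by (2.5), the contribution of $[0,T]$ has second derivatives in $b_2$ of order $\varepsilon^2T^5=o(\varepsilon)$. We take for $\Lambda_\varepsilon$ its first-order Taylor polynomial at $b_2=0$. ∎

We also need a fact from linear algebra.

**Lemma 2.3.** *Let $a\ne0$, and let $M$ be a linear operator with $M\xi\wedge\xi\wedge a=0$ for all $\xi\in X$. Then $M=\mu\,\mathrm{Id}+a\otimes\ell$ for some $\mu\in\mathbb R$ and $\ell\in X$.*

*Proof.* For $\xi\notin\mathbb Ra$, both $M\xi$ and $M(\xi+a)$ lie in $\operatorname{span}\{\xi,a\}$. So $Ma$ lies in all these planes, and hence in $\mathbb Ra$ because $n\ge3$. Therefore $M$ acts on $X/\mathbb Ra$. Every non-zero vector of the quotient is an eigenvector, so the action is scalar. ∎

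## 3. The case without inertia

In this section, (SD) is started from a fixed point $o\in X$.

### 3.1. One and two constraints

Let $E(a)$ be the value at time one of the solution of $\dot x=K(x)a$, $x(0)=o$. Its value at time $s\in\mathbb R$ is then $E(sa)$. The map $E:X\to X$ is smooth, and analytic if $\Gamma$ is. It satisfies

$$\|E(a)-o\|\le\|a\|/\alpha,\qquad\langle a,E(a)-o\rangle\ge\|a\|^2/\gamma. \tag{3.1}$$

Hence $E$ is proper and, by Brouwer's theorem, surjective.

A hyperplane $H$ with normal $a$ meets the curve $s\mapsto E(sa)$ transversally in exactly one point $p(H)$. This point depends smoothly on $H$, and it is the limit of (SD) for any equation describing $H$. For $a\neq0$, let $H_a$ be the hyperplane through $E(a)$ with normal $a$, so that $p(H_a)=E(a)$.

Next, let $S\subset H$ have codimension two, with normal space $V=\operatorname{span}\{a,w\}$, where $a$ is normal to $H$. The bounded vector field

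$$Y=Kw-\frac{\langle a,Kw\rangle}{\langle a,Ka\rangle}\,Ka \tag{3.2}$$

satisfies $\langle a,Y\rangle=0$ and $\langle w,Y\rangle\ge\operatorname{dist}(w,\mathbb Ra)^2/\gamma$. Its integral curve through $p(H)$ thus meets $S$ in exactly one point $p(H,S)$. The slow motion (2.1) runs along this curve. By Lemma 2.2(i),

$$p(H,S)\ \text{ is a limit of points }\bar x(h)\text{ with feasible set }S. \tag{3.3}$$

Define

$$M(a)=\Gamma(E(a))\,DE(a).$$

Differentiating $s\mapsto E(sa)$ shows that $M(0)=\mathrm{Id}$ and $M(a)a=a$. We call $a\ne0$ *admissible* if $M(a)w\wedge w\wedge a=0$ for all $w\in X$.

**Lemma 3.1.** *Let $a\neq0$. Suppose that $p(H,S)=E(a)$ for every $S\subset H_a$ of codimension two through $E(a)$ and all hyperplanes $H\supset S$ close to $H_a$. Then $a$ is admissible.*

*Proof.* Let $w\notin\mathbb Ra$, $V=\operatorname{span}\{a,w\}$ and $S=E(a)+V^\perp$. Let $H^\delta\supset S$ have normal $a+\delta w$. By the implicit function theorem, $p(H^\delta)=E(s(\delta)(a+\delta w))$ with $s$ smooth and $s(0)=1$. Thus

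$$p(H^\delta)-E(a)=\delta\,DE(a)(w+s'(0)a)+\mathcal O(\delta^2).$$

By hypothesis, these two points are joined by an integral arc of the field (3.2) associated with $H^\delta$. This arc has length $\mathcal O(\delta)$, and its velocity at $x$ lies in $K(x)V$. So the left-hand side belongs to $K(E(a))V$ up to $\mathcal O(\delta^2)$. It follows that $M(a)(w+s'(0)a)\in V$, and hence $M(a)w\in V$. ∎

The next lemma requires no regularity of $R$.

**Lemma 3.2.** *Let $R$ be a selection function. Then $R$ is minimal at $o$, and*

$$a\neq0,\quad\langle a,y-E(a)\rangle\ge0\quad\Longrightarrow\quad R(y)\ge R(E(a)).$$

*In particular, the sublevel sets of $R$ are convex.*

*Proof.* A hyperplane $H$ through $y$ and $o$ has $p(H)=o$, so $R(o)\le R(y)$.

Now let $\langle a,y-E(a)\rangle\ge0$. Move $H$ continuously among the hyperplanes through $y$, from the one with normal $a$ to one that contains $o$. The quantity $\langle a,p(H)-E(a)\rangle$ is non-negative at the start and negative at the end. Hence $p(H)\in H_a$ for some $H\ni y$, and

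$$R(y)\ge R(p(H))\ge R(E(a)).$$

Finally, every point other than $o$ has the form $E(a)$ with $a\neq0$. If it lies on a segment, one end point $y$ of the segment satisfies $\langle a,y-E(a)\rangle\ge0$. This gives the convexity. ∎

### 3.2. Characterization of the metric

We can now decide when (SD) solves a minimization problem.

**Theorem 3.3.** *Assume (A1)–(A3). For (SD) started from $o$, the following assertions are equivalent:*

*(i) the dynamics are consistent;*

*(ii) there are smooth vector fields $N,\vartheta$ on $X$ with $N(o)=0$ and $\Gamma=DN+N\otimes\vartheta$;*

*(iii) there is a continuous function $f$ such that, for every $h$, the limit $\bar x(h)$ is the unique minimizer of $f$ on $S$.*

*If $\Gamma$ is analytic, they are also equivalent to*

*(iv) there is a non-constant continuous selection function.*

*When (i)–(iii) hold, $N$ vanishes only at $o$, and $N,\vartheta$ are analytic if $\Gamma$ is. One can take $f$ coercive, zero at $o$, and smooth on $X\setminus\{o\}$, where*

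$$N=c_1\nabla f,\qquad\Gamma=c_1\nabla^2f+c_2\,\nabla f\otimes\nabla f \tag{3.4}$$

*for smooth functions $c_1>0$ and $c_2$. The continuous selection functions are exactly the continuous non-decreasing functions of $f$.*

*Proof.* Clearly (iii) implies (i) and (iv). Let (v) be the assertion that every $a\ne0$ is admissible.

*Step 1: (i) implies (v).* By (3.3) and consistency, $p(H,S)$ does not depend on $H$. If $E(a)\in S\subset H_a$, then $p(H_a,S)=E(a)$. So Lemma 3.1 applies.

*Step 2: (iv) implies (v) for analytic $\Gamma$.* Let $R$ be as in (iv), and let $R(o)<r<\sup R$. The set $\mathcal L_r=\{R\le r\}$ is closed and convex, and $o$ is an interior point.

We claim that $\mathcal L_r$ is bounded. Let $\mathcal U$ be the set of $a\ne0$ for which $\langle a,\cdot\rangle$ is unbounded above on $\mathcal L_r$. If $a\in\mathcal U$, Lemma 3.2 gives $E(sa)\in\mathcal L_r$ for all $s>0$. Conversely, if this curve lies in $\mathcal L_r$, then (3.1) shows that $\mathcal U$ contains every $a'$ with $\|a'-a\|<\alpha\|a\|/\gamma$. Hence $\mathcal U$ is open and closed in $X\setminus\{0\}$. If it were non-empty, we would have $\mathcal L_r=E(X)=X$, which is false. This proves the claim.

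For a unit vector $u$, define $s_r(u)>0$ by

$$\langle u,E(s_r(u)u)\rangle=\max_{\mathcal L_r}\,\langle u,\cdot\rangle.$$

The number $s_r(u)$ is continuous in $u$. It is strictly increasing in $r$, since $\mathcal L_r\subset\operatorname{int}\mathcal L_{r'}$ for $r<r'$.

For a dense set of $u$, the support function of $\mathcal L_r$ is differentiable at $u$. For such $u$ and $a=s_r(u)u$, the set $H_a\cap\mathcal L_r$ is a single point. This point is $E(a)$, because $E(a)$ minimizes $R$ on $H_a$. So $E(a)$ is the only minimizer of $R$ on any $S\subset H_a$ containing it, and $a$ is admissible by (3.3) and Lemma 3.1.

By continuity, $s_r(u)u$ is admissible for all $u$ and $r$. Each analytic function $s\mapsto M(su)w\wedge w\wedge u$ thus has uncountably many zeros, and vanishes identically.

*Step 3: (v) implies (ii).* By Lemma 2.3,

$$M(a)=\mu(a)\,\mathrm{Id}+a\otimes\ell(a),\qquad a\neq0. \tag{3.5}$$

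Since $M(a)a=a$, we have $\mu=(\operatorname{tr}M-1)/(n-1)$, which is smooth on $X$ with $\mu(0)=1$. In orthonormal coordinates, the first row of $M-\mu\,\mathrm{Id}$ is smooth and vanishes where $a_1=0$. Dividing it by $a_1$ extends $\ell$ smoothly to $X$.

We show that $\mu>0$. Fix independent vectors $a,w$. The function $\xi(s)=s\,DE(sa)w$ solves the variational equation

$$\dot\xi=D(Ka)\,\xi+Kw$$

along $E(sa)$, while $Ka$ solves the corresponding homogeneous equation. By (3.5), $\xi=\lambda Kw+\lambda_1Ka$ with $\lambda(s)=s\mu(sa)$ and $\lambda_1$ smooth. At a zero of $\lambda$, the equation reduces to

$$\dot\lambda Kw+\dot\lambda_1Ka=Kw,$$

so that $\dot\lambda=1$. As $\lambda(0)=0$, there can be no first positive zero. Thus $\mu>0$.

Now $\det M=\mu^{n-1}>0$. So $E$ is a proper local diffeomorphism of $X$, and therefore a diffeomorphism. Define $N$ by

$$N(E(a))=\mu(a)\,a. \tag{3.6}$$

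Then $(\Gamma-DN)\,DE=a\otimes(\ell-\nabla\mu)$. This is (ii), with $\vartheta(E(a))=\mu^{-1}(DE^*)^{-1}(\ell-\nabla\mu)$. All these objects are analytic if $\Gamma$ is.

*Step 4: (ii) implies (iii).* Along $x(s)=E(sa)$, assertion (ii) gives

$$\frac{\mathrm d}{\mathrm ds}N(x)+\langle\vartheta(x),\dot x\rangle N(x)=a.$$

Solving this linear equation yields (3.6) with some smooth $\mu>0$. Differentiating (3.6) then gives (3.5) with the same $\mu$. Hence (v) holds, $E$ is a diffeomorphism, and $N,\vartheta$ are the fields of Step 3.

Consider the form $\omega=\langle N,\mathrm dx\rangle$, and regard $\vartheta$ as a one-form. The symmetry of $\Gamma$ gives $\mathrm d\omega=\omega\wedge\vartheta$. By the Frobenius theorem, $\ker\omega$ is integrable on $X\setminus\{o\}$.

The functions $u=N/\|N\|$ and $\tau=\langle u,x-o\rangle$ identify $X\setminus\{o\}$ diffeomorphically with $\mathbb S^{n-1}\times(0,\infty)$. In these coordinates, $\omega=0$ reads

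$$\mathrm d\log\tau=\langle(x-o)/\tau,\ \mathrm du\rangle,$$

and $1\le\|x-o\|/\tau\le\gamma/\alpha$ by (3.1). So every smooth path in the sphere lifts to a path in a leaf, from any point above its origin. Each leaf therefore covers the sphere. As the sphere is simply connected, each leaf is a graph over it.

Fix $u_0\in\mathbb S^{n-1}$. Let $f(x)$ be the $\tau$-coordinate above $u_0$ of the leaf through $x$, and put $f(o)=0$. Then $(u,f)$ are again global coordinates on $X\setminus\{o\}$, and $|\log(f/\tau)|\le\pi\gamma/\alpha$. Hence $f$ is continuous and coercive, and $N=c_1\nabla f$ with $c_1>0$. Inserting this in (ii) and using the symmetry of $\Gamma$ gives (3.4).

At a minimizer of $f$ on $H_a$, the vector $N$ is parallel to $a$. By (3.6), such a point lies on the curve $E(\mathbb Ra)$, and so equals $E(a)$. Consequently, for any affine subspace $S$,

$$y\in S\ \text{ is the unique minimizer of }f\text{ on }S\iff N(y)\perp S. \tag{3.7}$$

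Indeed, if $y=E(a)\ne o$ and $N(y)\perp S$, then $S\subset H_a$. The case $y=o$ and the other implication are immediate.

Let $P$ be the orthogonal projector onto $\ker A$. Along (SD),

$$\frac{\mathrm d}{\mathrm dt}PN(x)+\langle\vartheta(x),\dot x\rangle PN(x)=0.$$

Since $N(o)=0$, we get $PN(x(t))=0$ for all $t$. Now (3.7) gives (iii).

*Step 5: the selection functions.* Let $R$ be a continuous selection function, and let $0<f(y)<f(y')$. In the coordinates $(u,f)$, join $y$ to $y'$ by a smooth curve along which $f$ has positive derivative. Consecutive points of a fine subdivision satisfy $\langle N(y_j),y_{j+1}-y_j\rangle>0$. By (3.6) and Lemma 3.2, $R(y)\le R(y')$. By continuity, $R$ is a non-decreasing function of $f$. The converse is clear. ∎

If the property is required from every initial point, the construction of [5] turns out to be exhaustive.

**Corollary 3.4.** *Under (A1)–(A3), assertions (i)–(iii) of Theorem 3.3 hold for every $o\in X$ if and only if $\Gamma=c\,\nabla^2f$ for smooth functions $c>0$ and $f$ on $X$.*

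*Proof.* If $\Gamma=c\nabla^2f$, take $N=c\,(\nabla f-\nabla f(o))$ and $\vartheta=-\nabla\log c$.

Conversely, consider the coframe $\omega_i=\sum_j\Gamma_{ij}\,\mathrm dx_j$. Assertion (ii) says that $\omega_i=\mathrm dN_i+N_i\vartheta$, whence $\mathrm d\omega_i=\omega_i\wedge\vartheta$ at the point $o$. As $o$ is arbitrary, there is a one-form $\theta$ with $\mathrm d\omega_i=\omega_i\wedge\theta$ on $X$ for all $i$. These linear equations determine $\theta$ uniquely, so it is smooth.

Differentiating gives $\omega_i\wedge\mathrm d\theta=0$ for all $i$, and thus $\mathrm d\theta=0$ since $n\ge3$. Write $\theta=\mathrm d\psi$. The forms $\mathrm e^\psi\omega_i$ are closed. So $\mathrm e^\psi\Gamma$ is a symmetric Jacobian, that is, a Hessian. ∎

## 4. The inertial case

We now show that inertia removes the freedom in the functions $c_1,c_2$ of (3.4), unless the level sets of $f$ are spheres.

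**Theorem 4.1.** *Assume (A1)–(A3), and let $\Gamma$ be analytic. Suppose that (ID), started from $(x_0,v_0)$, has a non-constant continuous selection function $R$. Then at least one of the following holds:*

*(H) $\Gamma=\nabla^2f$ for a function $f$ with $v_0=-\nabla f(x_0)$, and $R$ is a non-decreasing function of $f$;*

*(E) $R$ is a non-decreasing function of $\|x-o\|$, where $o$ is the limit of the motion without potential, and there are functions $c_1,c_2$ such that*

$$\Gamma(x)=c_1(x)\,\mathrm{Id}+c_2(x)\,(x-o)\otimes(x-o),\qquad x\ne o.$$

*Conversely, $\bar x(h)$ solves (P) for every $h$ in case (H), and also in case (E) if $v_0=0$.*

*Proof. Step 1: reduction to (SD).* Apply Lemma 2.2(i) with $h_1$ empty. The limits of (ID) for the equations $\sqrt\varepsilon\,h$ converge to the limit of (SD) from $o$ for the equations $h$. Since $R$ is continuous, it is a selection function for (SD) from $o$. Theorem 3.3 provides analytic fields $N,\vartheta$ and a function $f$ with $R=\phi\circ f$.

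Call $r>0$ a *good level* if $r=\max\{r'\mid\phi(r')\le\varrho\}$ for some $\varrho\in(R(o),\sup R)$. There are uncountably many good levels, and uncountably many above each of them. If $\min_Sf$ is a good level, then $R$ has a single minimizer on $S$, namely that of $f$. For such $S$ of codimension one or two, this point is the limit of (ID).

*Step 2: a balance law.* Let $P$ be the orthogonal projector onto $\ker A$. Since $\Gamma=DN+N\otimes\vartheta$, every solution of (ID) satisfies

$$\frac{\mathrm d}{\mathrm dt}\big(\rho_x\,(\dot x+N(x))\big)=\rho_x\,\langle\vartheta(x),\dot x\rangle\,\dot x-\rho_x\,A^*h(x).$$

Project and integrate. In view of (3.7), we find for $h$ with one or two equations that

$$PJ[x]=-P(v_0+N(x_0))\qquad\text{whenever }\min\nolimits_Sf\text{ is a good level.} \tag{4.1}$$

*Step 3: a pointwise identity.* Fix independent vectors $a,w$. Let $Y$ be the field (3.2), and let $P$ project onto $\{a,w\}^\perp$. Let $\eta(s,\cdot)$ be the integral curve of $Y$ with $\eta(s,0)=E(sa)$. We claim that

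$$\langle\vartheta,Y\rangle\,PY=0\quad\text{at }\eta(s,\sigma),\qquad\text{for all }(s,\sigma)\in\mathbb R^2. \tag{4.2}$$

Take $s>0$ such that $f(E(sa))$ is a good level, and apply Lemma 2.2 to

$$h_1(x)=\langle a,x-E(sa)\rangle,\qquad h_2(x)=\langle w,x\rangle-\beta.$$

By Step 1, $\bar x(h_1)=E(sa)$. The slow motion $y_\beta$ thus runs along $\eta=\eta(s,\cdot)$, with $\dot y_\beta=(\beta-\langle w,y_\beta\rangle)Y(y_\beta)$. It ends at $\eta(\sigma(\beta))$, where $\sigma(\cdot)$ is the inverse of the analytic diffeomorphism $\langle w,\eta(\cdot)\rangle$ of $\mathbb R$. Changing variables gives

$$J[y_\beta]=\int_0^{\sigma(\beta)}\big(\beta-\langle w,\eta\rangle\big)\,\rho_\eta\,\langle\vartheta(\eta),Y(\eta)\rangle\,Y(\eta)\,\mathrm d\sigma.$$

This is an analytic function of $\beta$, and

$$\frac{\mathrm d^2}{\mathrm d\beta^2}J[y_\beta]=\sigma'(\beta)\,\rho_\eta(\sigma(\beta))\,\big(\langle\vartheta,Y\rangle Y\big)\big(\eta(\sigma(\beta))\big). \tag{4.3}$$

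By (3.3), the point $\eta(\sigma(\beta))$ minimizes $f$ on $\{h_1=h_2=0\}$. As $\beta$ varies, this minimum takes every value in $[f(E(sa)),\infty)$. It is therefore a good level for uncountably many $\beta$. For each of them, (4.1) holds for every $\varepsilon>0$, and Lemma 2.2(ii) yields

$$\rho_{x_*}(\infty)\,PJ[y_\beta]=-\lim_{\varepsilon\downarrow0}\ \varepsilon^{-1}P\big(v_0+N(x_0)+\Lambda_\varepsilon(\beta)\big).$$

A pointwise limit of affine functions is affine. Thus the analytic function $\beta\mapsto PJ[y_\beta]$ agrees with an affine function on an uncountable set, and hence everywhere. By (4.3), identity (4.2) holds for our value of $s$ and all $\sigma$. There are uncountably many such $s$, so (4.2) follows by analyticity.

Now let $y\ne o$ and $\xi\in X$ be such that $N(y)$ and $w=\Gamma(y)\xi$ span a plane $V$. Choose $a\in V\setminus\{0\}$ orthogonal to $\xi$. Then $a,w$ span $V$, and $Y(y)=\xi$. By (3.7), $y$ is the unique minimizer of $f$ on $S=y+V^\perp$. Hence $y=p(y+a^\perp,S)$, which is one of the points $\eta(s,\sigma)$. So (4.2) gives

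$$\langle\vartheta(y),\xi\rangle\ \,\xi\wedge\Gamma(y)\xi\wedge N(y)=0. \tag{4.4}$$

If $N(y)$ and $\Gamma(y)\xi$ are dependent, this is trivial. Thus (4.4) holds for all $y$ and $\xi$.

*Step 4: the alternative.* Suppose first that $\vartheta\equiv0$. Then $DN=\Gamma$ is symmetric, so $N=\nabla\tilde f$ and $\Gamma=\nabla^2\tilde f$ for some $\tilde f$. By (3.4), and since the level sets of $f$ are connected, $\tilde f$ is a strictly increasing function of $f$. The motion without potential conserves $\dot x+N(x)$, whence $v_0+N(x_0)=N(o)=0$. This is (H), with $\tilde f$ in place of $f$.

Otherwise, $\vartheta\neq0$ throughout some open ball not containing $o$. On this ball, the polynomial identity (4.4) in $\xi$ forces $\xi\wedge\Gamma\xi\wedge N=0$ for all $\xi$. By Lemma 2.3, $\Gamma=c\,\mathrm{Id}+N\otimes\ell$ with $c>0$ and $\ell$ smooth. Therefore

$$DN=c\,\mathrm{Id}+N\otimes(\ell-\vartheta).$$

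The map $z(x)=x-N(x)/c(x)$ then satisfies $\mathrm dz=N\zeta$ for a one-form $\zeta$. Differentiating gives $\mathrm dN\wedge\zeta+N\,\mathrm d\zeta=0$. At a given point, take the inner product with a vector $u\perp N$. This yields $\langle u,\mathrm dx\rangle\wedge\zeta=0$. There are two independent choices of $u$, so $\zeta=0$ and $z$ is constant on the ball.

By analyticity, $N(x)\wedge(x-z)=0$ on all of $X$. Letting $x\to z$ along two independent directions gives $N(z)=0$, and so $z=o$. Hence $N=c_1(x)(x-o)$ for $x\neq o$, with $c_1>0$ by (3.1) and (3.6). It follows that $f$ is an increasing function of $\|x-o\|$. Inserting $N$ in $\Gamma=DN+N\otimes\vartheta$ and using symmetry gives (E).

*Step 5: the converse.* Case (H) is [14, Corollary 4.7]. Indeed, $P(\dot x+\nabla f(x))$ is conserved and initially zero, so $P\nabla f(\bar x(h))=0$.

In case (E) with $v_0=0$, we have $x_0=o$. At the points of $o+\operatorname{ran}A^*$, the operator $\Gamma$ maps $\operatorname{ran}A^*$ into itself. By uniqueness, the solution stays in $o+\operatorname{ran}A^*$. Its limit is therefore the Euclidean projection of $o$ onto $S$. ∎

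*Remark 4.2.* For $v_0=0$, Theorem 4.1 is a complete classification. For $v_0\neq0$, it is complete for all continuous objectives other than functions of the distance to a point. We do not decide whether (E) can occur with $v_0\ne0$ and a damping that is not a Hessian.

*Remark 4.3.* Analyticity can be dropped if the continuous selection function $R$ has a unique minimizer on every affine subspace and no level set of $R$ contains an open piece of a sphere. In this case (SD) is consistent by Step 1, and (4.1) holds at every level. So (4.2) and (4.4) follow without analytic continuation. If $\vartheta\not\equiv0$, Step 4 produces a ball on which the level sets of $f$ are spherical. This is excluded, so (H) holds.

*Example 4.4.* Let $X=\mathbb R^3$ and $\Gamma(x)=(2+\sin x_1)\operatorname{diag}(1,2,3)$. Up to a change of time, (SD) is a gradient flow for a constant metric. From any point $o$, it minimizes $\sum_i i\,(x_i-o_i)^2$ on $S$. However, $\Gamma$ is not a Hessian, and it has three distinct eigenvalues, which excludes (E). So (ID) has no non-constant continuous selection function from any initial state.

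## 5. Further extensions: matrix factorization

Let $d\ge2$. Let $X$ be the space of symmetric $d\times d$ matrices with the trace inner product, and let $\Omega\subset X$ be the cone of positive definite matrices. Given linearly independent $A_i\in X$, put $h(W)=(\operatorname{tr}(A_iW)-b_i)_i$. We let the factors of $W$ follow the Euclidean gradient flow of $\|h(W)\|^2/2$ in one of two models:

- (a) $W=UU^\top$, where $U\in\mathbb R^{d\times r}$ and $U(0)$ has rank $d$;
- (b) $W=U_L\cdots U_1$, where $L\ge2$, $U_j\in\mathbb R^{d\times d}$, and all $U_j(0)$ equal the same positive multiple of the identity.

Let $W_0\in\Omega$ be the initial value of $W$, and put $G=A^*h(W)$. In model (a), direct computation gives $\dot W=-2(GW+WG)$. In model (b), [3, Theorem 1] gives

$$\dot W=-\sum_{j=1}^L(WW^\top)^{(j-1)/L}\,G\,(W^\top W)^{(L-j)/L}.$$

By uniqueness, and up to a constant change of time, $W$ coincides with the solution of (SD) from $o=W_0$ for as long as the latter stays in $\Omega$. Here $\Gamma=K^{-1}$ and

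$$K(W)Z=\sum_{j=1}^LW^{2(j-1)/L}\,Z\,W^{2(L-j)/L},$$

with $L=2$ in model (a).

**Theorem 5.1.** *Consider model (a) or (b), and let $R:\Omega\to[-\infty,+\infty]$ be an arbitrary function. Suppose that, whenever $h$ has one or two equations and $W(t)$ converges to some $\bar W\in\Omega$ with $h(\bar W)=0$,*

$$R(\bar W)=\min\{R(W)\mid W\in\Omega,\ h(W)=0\}.$$

*Then $R$ is constant on $\Omega\setminus\{W_0\}$.*

*Proof. Step 1: the tools of section 3.1 remain valid.* In model (a),

$$E(Z)=\mathrm e^ZW_0\,\mathrm e^Z,\qquad Z\in\mathcal D:=X.$$

This is a diffeomorphism onto $\Omega$, because $W=E(Z)$ is equivalent to

$$\mathrm e^Z=W_0^{-1/2}(W_0^{1/2}WW_0^{1/2})^{1/2}W_0^{-1/2}.$$

In model (b), write $W_0=w_0\mathrm{Id}$, and let $g$ be the maximal solution of $g'=Lg^{2-2/L}$, $g(0)=w_0$. It is an increasing diffeomorphism from an interval $(-\infty,z_*)$ onto $(0,\infty)$, where $0<z_*\le\infty$. Then $E(Z)=g(Z)$ is a diffeomorphism onto $\Omega$ from the open convex set $\mathcal D$ of matrices with spectrum in this interval.

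In an eigenbasis of $Z\ne0$, with eigenvalues $z_i$, the increasing function $s\mapsto\langle Z,E(sZ)\rangle$ equals

$$\sum_iz_i\,\mathrm e^{2sz_i}(W_0)_{ii}\quad\text{in (a)},\qquad\sum_iz_i\,g(sz_i)\quad\text{in (b)}.$$

Its range is $\mathbb R$, $(0,\infty)$ or $(-\infty,0)$, according as $Z$ is indefinite, positive semidefinite or negative semidefinite. This is also the range of $\langle Z,\cdot\rangle$ on $\Omega$. Hence $p(H)$ is defined, and is continuous, for all hyperplanes $H$ that meet $\Omega$. The proof of Lemma 3.2 now applies on $\Omega$ without change.

The point $p(H,S)$ is defined and continuous when $H$ is close to $H_Z$ and $S\subset H$ passes close to $E(Z)$, and the proof of Lemma 3.1 is local. Property (3.3) also persists for these pairs. To see this, modify $\Gamma$ outside a compact neighborhood in $\Omega$ of the two arcs leading from $W_0$ to $p(H,S)$, so that (A2) holds. By Lemma 2.2(i), the orbits stay in the unmodified region for small $\varepsilon$.

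*Step 2: there is a dense cone $\mathcal Z\subset X\setminus\{0\}$ containing no admissible point of $\mathcal D$.*

Suppose first that $W_0$ is scalar, so that $E(Z)=g(Z)$ in both models. Let $Z\in\mathcal D$ be non-scalar. Work in an eigenbasis $(e_i)$ of $Z$, and put $w_i=g(z_i)$. The operator $M(Z)$ is the identity on diagonal matrices. For $z_i>z_j$, the matrix $B_{ij}=e_ie_j^\top+e_je_i^\top$ is an eigenvector of $M(Z)$ with eigenvalue

$$\lambda=\frac{w_i-w_j}{z_i-z_j}\Big/\sum_{l=1}^Lw_i^{2(l-1)/L}\,w_j^{2(L-l)/L}.$$

Since $z_i-z_j=L^{-1}\int_{w_j}^{w_i}t^{2/L-2}\,\mathrm dt$, this expression is homogeneous of degree zero in $(w_i,w_j)$. We may thus evaluate it at $w_i=\mathrm e^\delta$, $w_j=\mathrm e^{-\delta}$ with $\delta>0$. There

$$z_i-z_j=\frac1L\int_{-\delta}^\delta\mathrm e^{(2/L-1)t}\,\mathrm dt\ge\frac{2\delta}L,$$

and the sum equals $\sinh(2\delta)/\sinh(2\delta/L)$. Therefore

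$$\lambda\le\frac{\sinh(2\delta/L)}{(2\delta/L)\cosh\delta}<1.$$

So $M(Z)$ has the two eigenvalues $1$ and $\lambda$ on $X/\mathbb RZ$. By Lemma 2.3, $Z$ is not admissible. We take for $\mathcal Z$ the non-scalar matrices.

Suppose next that $W_0$ is not scalar, so that we are in model (a). Let $\mathcal Z$ consist of the matrices with non-zero trace that do not commute with $W_0$. Assume that some $Z\in\mathcal Z$ is admissible, and put $W=E(Z)$. We have

$$DE(Z)B=QW+WQ^\top,\qquad Q=\int_0^1\mathrm e^{sZ}B\,\mathrm e^{-sZ}\,\mathrm ds.$$

By Lemma 2.3, $M(Z)=\mu\,\mathrm{Id}+Z\otimes\ell$. Taking for $B$ the identity matrix gives $\mu=1$. Thus, for every $B$, the matrix $\Theta=Q-B-\langle\ell,B\rangle Z$ satisfies

$$\Theta W+W\Theta^\top=0.$$

Multiplying by $W^{-1}$ and taking traces gives $\operatorname{tr}\Theta=0$. As $\operatorname{tr}Q=\operatorname{tr}B$ and $\operatorname{tr}Z\ne0$, we get $\ell=0$.

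Now take $B=B_{ij}$ in an eigenbasis of $Z$, with $\delta=z_i-z_j\ne0$. The $(i,i)$ entry of the last display is

$$2\Big(\frac{\mathrm e^\delta-1}\delta-1\Big)W_{ij}=0.$$

Hence $W_{ij}=0$ whenever $z_i\neq z_j$. So $Z$ commutes with $W$, and therefore with $W_0=\mathrm e^{-Z}W\mathrm e^{-Z}$, a contradiction.

*Step 3: boundary points of sublevel sets come from admissible points.* Fix $W_1\in\Omega\setminus\{W_0\}$, and put $\mathcal L=\{R\le R(W_1)\}$. By Lemma 3.2, this set is convex and contains $W_0$. Define

$$\mathcal U=\{Z\in X\mid\langle Z,W-W_0\rangle>0\text{ for some }W\in\mathcal L\}.$$

This is a non-empty open cone. Let $Z\in\mathcal U$, with $W$ as in the definition, and let $s>0$ be small. Then $\langle Z',W-E(Z')\rangle>0$ for all $Z'$ near $sZ$. By Lemma 3.2,

$$E(sZ)\in\operatorname{int}\mathcal L\qquad\text{for }Z\in\mathcal U\text{ and small }s>0. \tag{5.1}$$

If $E(Z')\notin\mathcal L$, the same lemma gives $\langle Z',W-E(Z')\rangle<0$ for all $W\in\mathcal L$. By continuity, $E^{-1}(W)$ is a non-zero outer normal to $\mathcal L$ at every $W\in\partial\mathcal L\cap\Omega$ other than $W_0$.

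This normal is unique up to a positive factor. Indeed, $\partial\mathcal L$ is locally the graph of a finite convex function. The subdifferential of such a function at a point is the closed convex hull of the limits of its gradients at nearby points [16, Theorem 25.6]. All these limits coincide, since $E^{-1}$ is continuous.

Let $Z\neq0$ with $E(Z)\in\partial\mathcal L$. Then $H_Z$ supports $\mathcal L$ and does not contain $W_0$. At any point of $H_Z\cap\overline{\mathcal L}\cap\Omega$, the matrix $Z$ is an outer normal. Such a point therefore has the form $E(sZ)$, and so

$$H_Z\cap\overline{\mathcal L}\cap\Omega=\{E(Z)\}.$$

Let $S\subset H_Z$ have codimension two and contain $E(Z)$, and let $H\supset S$ be close to $H_Z$. There are arbitrarily small translations $(H',S')$ of $(H,S)$ for which $S'$ meets $\mathcal L$. By the hypothesis on $R$ and (3.3), $p(H',S')\in\overline{\mathcal L}$. By continuity, $p(H,S)\in\overline{\mathcal L}$, and hence $p(H,S)=E(Z)$. Lemma 3.1 shows that $Z$ is admissible.

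*Step 4: conclusion.* Let $Z\in\mathcal U\cap\mathcal Z\cap\mathcal D$. The curve $E(sZ)$, $0<s\le1$, starts in $\operatorname{int}\mathcal L$ by (5.1). By Steps 2 and 3, it never meets $\partial\mathcal L$. Thus $E(Z)\in\mathcal L$. By density,

$$E(\overline{\mathcal U}\cap\mathcal D)\subset\overline{\mathcal L}.$$

Since $\langle Z,E(Z)-W_0\rangle>0$ for $Z\in\mathcal D\setminus\{0\}$, it follows that $\overline{\mathcal U}\setminus\{0\}\subset\mathcal U$. By connectedness, $\mathcal U=X\setminus\{0\}$.

The convex set $\mathcal L$ is therefore dense in the open set $\Omega$, and so equals $\Omega$. In other words, $R\le R(W_1)$ on $\Omega$. As $W_1\neq W_0$ was arbitrary, the theorem follows. ∎

*Remark 5.2.* The point $W_0$ must be excepted, since the function equal to $0$ at $W_0$ and to $1$ elsewhere satisfies the hypothesis. An exact implicit regularizer on the semidefinite cone, or on all matrices in model (b), restricts to one on $\Omega$, so the theorem applies to its restriction. The theorem concerns exact minimization at a fixed initialization under general symmetric measurements. It makes no claim about the limit of vanishing initialization, about restricted families of measurements, or about approximate minimization.
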